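# One Real-Time Virtual Signal for Every Averaging Time: Long-Run Constant-Factor Guarantees for Uncalibrated Arrays with Faulty Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that merge redundant gyroscopes or clocks into a virtual signal typically need a noise calibration, sensors that all keep working, and a choice of the time-scales to favor. We construct real-time fusion rules for $p$ sensors, $f$ of which behave arbitrarily, that control the long-run Allan (Haar wavelet) variance at all integer averaging times at once. The main result assumes that $p\ge 2f+3$ and that the error increments of the working sensors are centered, stationary, ergodic, square integrable and mutually uncorrelated. Using no reference and no knowledge of the noise, the rule then comes within a universal factor of an explicit benchmark. For Gaussian errors and worst-case faults, no real-time distortionless rule beats this benchmark, even if it knows the spectra and targets a single averaging time. Two variants need only $p\ge 2f+1$ and a uniform integrability condition on the error increments. With a delayed reference, the first is within a universal factor of the best causal finite filter for each averaging time. Without a reference, the second attains the minimax bound for arbitrarily dependent errors up to such a factor. The guarantees are asymptotic and the constant obtained is large.

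**Index Terms.** Virtual gyroscopes, Allan variance, wavelet variance, clock ensembles, fault tolerance, corona theorem.

## I. Introduction

An array of inexpensive gyroscopes measures the same angular velocity many times, and its outputs can be merged into a virtual signal that is more precise than any of them. Precision is usually reported as a curve: the Allan variance [1], or equivalently the Haar Wavelet Variance (WV), as a function of the averaging time $\tau$. Different uses of the signal depend on different parts of this curve, and the sensors that are best on one part are often poor on another.

Vaccaro and Zaki [2] optimize the long-term part under a white noise plus random walk model. Zhang, Cucci, Molinari and Guerrier [3] remove the parametric model. Their Scale-wise Variance Optimization (SVO) estimates fixed coefficients from a calibration record by minimizing a weighted sum of WVs. The user chooses the weights, and the experiments in [3] show that short-term and long-term weights lead to quite different coefficients. This raises the question of whether one real-time signal can serve every averaging time, and whether it can be found while the array is moving and some of its sensors cannot be trusted.

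Timekeeping has pursued the same goal for decades. Ensemble algorithms aim to be stable at both short and long times [4], [5], and Percival and Senior [6] let the weights vary with the wavelet scale. For known parametric clock models, Ishizaki et al. [7] and Dey et al. [8] identify the optimal short-term and long-term weights, and [7] designs a controller to balance them. For given spectra, fusion filters have been obtained by Wiener filtering [9] and by $H^\infty$ synthesis [10]. Unknown noise levels are handled by the three-cornered hat [11] and, without time structure, by heteroskedastic mean estimators [12], [13]. Fault-tolerant synchronization can preserve worst-case bounds on clock drift [14]. To our knowledge, none of these works bounds the loss relative to the optimum at all averaging times for unknown, general spectra.

This work gives such a bound. Suppose that $f$ of the $p\ge2f+3$ sensors are arbitrary, and that the others have centered, stationary, ergodic, square integrable and mutually uncorrelated error increments. We construct a real-time signal, depending only on $p$, $f$ and the sensor outputs, whose long-run WV at every $\tau$ is at most a universal constant times

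$$V^*_\tau=\max\Big\{V^{\rm rt}_\tau(H),\ \max_{I\subset H,\ |I|=p-2f}V_\tau^{\rm off}(I)\Big\}.\tag{1}$$

Here $H$ is the set of working sensors. The terms $V_\tau^{\rm rt}$ and $V^{\rm off}_\tau$ are the smallest WVs that causal and non-causal linear filters achieve on a given set of sensors when tuned to $\tau$ with known spectra. For Gaussian errors we prove that $V^*_\tau$ is also a lower bound under worst-case faults. Two further results, which assume only a uniform integrability condition, cover correlated and non-stationary errors.

The construction rests on an inequality showing that any collection of Allan filters satisfies the hypothesis of the corona theorem [15]–[17] with one absolute constant. This lets a causal filter splice signals tuned to different averaging times. The splice is adapted by regret matching [18], [19], a form of Blackwell approachability, against an estimate of the past signal. The estimate used for (1) is a version of the cornered hat that tolerates faults. These tools are classical. The new elements are the inequality, the way the tools are combined, and the identification of (1).

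Section II defines the method and Section III establishes its properties. Section IV proves the lower bounds, Section V treats three analytical cases, and Section VI concludes.

## II. Real-Time Combination of Gyroscope Signals

Sensor $i\in\{1,\dots,p\}$ outputs

$$X_{i,t}=\delta_t+e_{i,t},\qquad t=0,1,\dots,$$

where the angular velocity $\delta$ is arbitrary. An unknown set $H$ of $p-f$ sensors works, and $p\ge2f+1$ throughout. The other errors are unrestricted and may depend on the past and future of everything else.

A *virtual signal* is a measurable map $X\mapsto S$ that is distortionless: adding the same sequence to all sensors adds it to $S$. This extends the requirement in [3] that the coefficients sum to one. The signal is *real-time* if $S_t$ depends only on outputs up to time $t$.

We identify a filter with $a(z)=\sum_l a_lz^l$ and write $(a*u)_t=\sum_la_lu_{t-l}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2(\mathbb Z)$. Increments are $\dot u_t=u_t-u_{t-1}$, with $u_t=u_0$ for $t<0$. For an integer $\tau\ge1$, define

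$$h_\tau(z)=\frac1{2\tau}\Big(\frac{1-z^\tau}{1-z}\Big)^2,\qquad \hat\nu^2_{\tau,T}(u)=\frac1T\sum_{t=1}^T(h_\tau*\dot u)_t^2 .$$

The polynomial $h_\tau$ has nonnegative coefficients with sum $\tau/2$. The quantity $2\hat\nu^2_{\tau,T}$ is the empirical Allan variance, and $\tau=2^{j-1}$ gives the Haar WV at level $j$. Note that $\hat\nu_{\tau,T}$ is a seminorm.

A *fusion filter* on a set $J$ of sensors is a family $c=(c_i)_{i\in J}$ of real Laurent polynomials with $\sum_i c_i(z)=1$. It is *causal* if it has no negative powers. We write $c*e=\sum_ic_i*e_i$, and $\|c\|_1$ for the sum of the absolute values of all its coefficients. The SVO uses fusion filters of degree zero.

The first result splices signals tuned to different averaging times. It uses the corona theorem in the following dimension-free form [16], [17]. For each $\eta\in(0,1)$ there is a finite $K(\eta)$ such that, for any $n$ and any analytic $U_1,\dots,U_n$ on the unit disc with $\eta\le\sum|U_\alpha|^2\le1$, there are analytic $g_1,\dots,g_n$ with $\sum g_\alpha U_\alpha=1$ and $\sum|g_\alpha|^2\le K(\eta)$. From now on $K:=K(1/256)\ge1$.

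**Theorem 1.** *Let $\tau_1,\dots,\tau_n$ be positive integers and let $\lambda_1,\dots,\lambda_n\ge0$. There are analytic functions $\psi_\alpha$ on the unit disc, with real Taylor coefficients, $\sum_\alpha\psi_\alpha=1$ and $|\psi_\alpha|\le\sqrt K$, such that for all $v_1,\dots,v_n\in\ell^2(\mathbb Z)$,*

$$\sum_\beta\lambda_\beta\Big\|h_{\tau_\beta}*\sum_\alpha\psi_\alpha*v_\alpha\Big\|^2\le K\sum_\alpha\lambda_\alpha\|h_{\tau_\alpha}*v_\alpha\|^2.\tag{2}$$

*Proof:* If every $\lambda_\alpha$ vanishes, take $\psi_1=1$ and the others zero. Otherwise put

$$F_\alpha(z)=\frac{\sqrt{\lambda_\alpha}}{2\tau_\alpha}(1-z^{\tau_\alpha})^2,\qquad w(z)=\sum_\alpha|F_\alpha(z)|^2 .$$

By the Fejér–Riesz theorem, there is a real polynomial $P$ without zeros in the open disc such that $|P|^2=w$ on the circle. The rational functions $U_\alpha=F_\alpha/P$ are bounded on the circle, so they have no poles in the closed disc. By subharmonicity, $\sum|U_\alpha|^2\le1$ in the disc.

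For the lower bound, fix $|z|<1$ and let $|\zeta|=1$. Since $1-|z|^\tau\le|1-z^\tau|$ and $1-|z|\le|\zeta-z|$, every $\tau$ satisfies

$$|1-\zeta^\tau|\le|1-z^\tau|+|\zeta-z|\,\frac{1-|z|^\tau}{1-|z|}\le|1-z^\tau|\,\frac{2|\zeta-z|}{1-|z|}.\tag{3}$$

The last fraction does not depend on $\tau$, and $|\zeta-z|=|1-\bar z\zeta|$. Hence

$$\Big|\frac{P(\zeta)}{(1-\bar z\zeta)^2}\Big|\le\frac{4\,w(z)^{1/2}}{(1-|z|)^2}.$$

By the maximum principle this also holds at $\zeta=z$, which gives $|P(z)|\le16\,w(z)^{1/2}$. Thus $\sum|U_\alpha|^2\ge1/256$ in the disc.

Take $g_\alpha$ from the corona theorem. Averaging with $\overline{g_\alpha(\bar z)}$ makes its coefficients real. Set $\psi_\alpha=g_\alpha U_\alpha$. Almost everywhere on the circle, the Fourier transforms $\hat v_\alpha$ satisfy

$$w\Big|\sum_\alpha\psi_\alpha\hat v_\alpha\Big|^2=\Big|\sum_\alpha g_\alpha F_\alpha\hat v_\alpha\Big|^2\le K\sum_\alpha|F_\alpha\hat v_\alpha|^2 .$$

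Dividing by $|1-\zeta|^4$ and integrating gives (2). ∎

Theorem 1 controls one weighted sum over averaging times. To control each of them separately, we update the weights from block to block.

Split the positive integers into consecutive blocks $\mathcal B_1,\mathcal B_2,\dots$ with $|\mathcal B_b|=b$, and let $n_b=\lceil\log(b+2)\rceil$. For a sequence $u$, let $u^b$ equal $u$ on $\mathcal B_b$ and zero elsewhere. Define the tapers

$$\chi^b_t=\min\Big\{1,\ \big(b^{-1/2}\operatorname{dist}(t,\mathbb Z\setminus\mathcal B_b)-1\big)_+\Big\}.$$

Let $\mu_t$ be the median of $\dot X_{1,t},\dots,\dot X_{p,t}$, taking the midpoint when $p$ is even. With $[\cdot]_b$ denoting clipping to $[-n_b,n_b]$, define for $t\in\mathcal B_b$

$$x_{i,t}=[\dot X_{i,t}-\mu_t]_b,\qquad d_t=[\dot\delta_t-\mu_t]_b,\qquad\varepsilon_{i,t}=x_{i,t}-d_t .$$

The sequences $x_i$ are observed, while $d$ is the quantity to be recovered.

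Finally, list all pairs $\alpha=(\tau,c)$ in which $c$ is a causal fusion filter on $\{1,\dots,p\}$ with rational coefficients, starting with $(1,(1,0,\dots,0))$. Let $\mathcal A_b$ consist of those among the first $n_b$ pairs that have $\tau\le n_b$ and $\|c\|_1\le n_b$. These sets increase and exhaust the list.

**Algorithm 1.** Set $S_0=X_{1,0}$ and $R_{\alpha,-1}=R_{\alpha,0}=0$. For $b=1,2,\dots$:

1. Take the filters $(\psi_\alpha)_{\alpha\in\mathcal A_b}$ of Theorem 1 for the weights $\lambda_{\alpha,b}=\lfloor(R_{\alpha,b-2})_+\rfloor$.
2. For $\alpha=(\tau,c)\in\mathcal A_b$ put $y^b_\alpha=c*x^b$, and let $s^b=\sum_\alpha\psi_\alpha*y_\alpha^b$. For $t\in\mathcal B_b$, output $S_t=S_{t-1}+\mu_t+\chi_t^bs^b_t$.
3. After the block, form an estimate $r^b\in\ell^2(\mathbb Z)$ of $d^b$ with $\|r^b\|^2\le pn_b^2b$. Set $R_{\alpha,b}=R_{\alpha,b-1}+G_{\alpha,b}$, where $G_{\alpha,b}=0$ for $\alpha\notin\mathcal A_b$, and otherwise
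$$G_{\alpha,b}=\|h_\tau*(s^b-r^b)\|^2-K\|h_\tau*(y_\alpha^b-r^b)\|^2 .$$

The sequences $y_\alpha^b$, $s^b$ and $r^b$ need not vanish outside $\mathcal B_b$. Rounding the weights makes the choice in Step 1 measurable. We consider three estimates in Step 3, each of which obeys the norm bound.

- **(E1) Delayed reference.** Take $r^b=d^b$. This is possible if each $\delta_t$ is revealed by time $t+\sqrt t$, since $r^b$ is first used in block $b+2$.
- **(E2) Spectral median.** At each frequency, let the real and imaginary parts of $\hat r^b$ be the medians of those of $\hat x_1^b,\dots,\hat x_p^b$.
- **(E3) Cornered hat.** Let $(J,r^b)$ be the lexicographically first minimizer of
$$Q_b(J,y)=\sum_{l\in\mathbb Z}2^{-|l|}\sum_{i,k\in J,\ i\ne k}\big|\langle x_i^b-y,\ z^l*(x_k^b-y)\rangle\big|$$
over sets $J$ of $p-f$ sensors and sequences $y$ supported on $\mathcal B_b$ with $|y_t|\le n_b$.

Estimate (E3) chooses the signal that leaves the residuals as uncorrelated as possible. With (E2) or (E3), Algorithm 1 is a real-time virtual signal that uses only $p$, $f$ and the sensor outputs.

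## III. Statistical Properties

Let $M_t=\max_{i\in H}|\dot e_{i,t}|$. The first condition concerns a single realization of the errors.

**(C1)** $\displaystyle\lim_{B\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t\le T}M_t^2\,\mathbb 1\{M_t>B\}=0.$

This holds for all errors with bounded increments. It holds almost surely for stationary square integrable increments, and hence for finite-variance sums of white noise, quantization noise, stationary AR(1) processes, random walks and drifts. It places no restriction on the dependence between sensors.

For a family $u=(u^b)$ in $\ell^2(\mathbb Z)$ and $T\in\mathcal B_m$, define the seminorm

$$[\![u]\!]=\Big(\frac1T\sum_{b\le m}\|h_\tau*u^b\|^2\Big)^{1/2},$$

whose dependence on $\tau$ and $T$ is left implicit. Note that $T\sim m^2/2$. All limits are taken as $T\to\infty$ with $\tau$ fixed. The following lemma, proved in Appendix A, says that clipping and block boundaries are negligible.

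**Lemma 1.** *Assume (C1). For every causal fusion filter $c$ on $H$, the quantity $\hat\nu_{\tau,T}(c*e)$ is bounded in $T$, and*

$$[\![c*\varepsilon]\!]=\hat\nu_{\tau,T}(c*e)+o(1),\qquad\hat\nu_{\tau,T}(S-\delta)\le[\![s-d]\!]+o(1).$$

Let $\mathcal C_N$ denote the causal fusion filters on $H$ whose degree and $\|\cdot\|_1$ norm are at most $N$.

**Theorem 2.** *Assume (C1). For any estimates $r^b$ allowed in Step 3, every $\tau\ge1$ and every $N\ge1$,*

$$\hat\nu_{\tau,T}(S-\delta)\le\sqrt K\min_{c\in\mathcal C_N}\hat\nu_{\tau,T}(c*e)+(1+\sqrt K)\,[\![r-d]\!]+o(1).\tag{4}$$

*Proof:* Since $\sum\psi_\alpha=1$, we have $s^b-r^b=\sum_\alpha\psi_\alpha*(y_\alpha^b-r^b)$. Theorem 1 therefore gives

$$\sum_\alpha\lambda_{\alpha,b}G_{\alpha,b}\le0 .$$

Clipping gives $\|y_\alpha^b\|\le n_b^2\sqrt b$ and $\|s^b\|\le\sqrt K\,n_b^3\sqrt b$. Hence $|G_{\alpha,b}|\le Cn_b^8b$, where $C$ denotes constants depending only on $p$.

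Put $\Phi_b=\sum_\alpha(R_{\alpha,b})_+^2$. We have $(R+G)_+^2\le(R_++G)^2$ for all real $R,G$, and also $|(R_{\alpha,b-1})_+-\lambda_{\alpha,b}|\le1+|G_{\alpha,b-1}|$. It follows that

$$\Phi_b-\Phi_{b-1}\le\sum_{\alpha\in\mathcal A_b}\Big\{2(1+|G_{\alpha,b-1}|)\,|G_{\alpha,b}|+G_{\alpha,b}^2\Big\}\le Cn_b^{17}b^2 .$$

Thus $R_{\alpha,m}\le\Phi_m^{1/2}\le Cn_m^9m^{3/2}=o(T)$. A given $\alpha=(\tau,c)$ belongs to all but finitely many $\mathcal A_b$, so

$$[\![s-r]\!]^2\le K[\![c*x-r]\!]^2+o(1).$$

Since $c*x^b-d^b=c*\varepsilon^b$, the triangle inequality yields

$$[\![s-d]\!]\le\sqrt K\,[\![c*\varepsilon]\!]+(1+\sqrt K)\,[\![r-d]\!]+o(1).\tag{5}$$

By Lemma 1, this proves (4) with the minimum replaced by any fixed rational causal filter on $H$. Finally,

$$|\hat\nu_{\tau,T}(c*e)-\hat\nu_{\tau,T}(c'*e)|\le\frac\tau2\,\|c-c'\|_1\Big(\frac1T\sum_{t\le T}M_t^2\Big)^{1/2},$$

and the last factor is bounded by (C1). The compact set $\mathcal C_N$ can be approximated arbitrarily well by finitely many rational filters on $H$, which gives (4). ∎

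With (E1), the term $[\![r-d]\!]$ vanishes and we obtain the following.

**Corollary 1.** *Assume (C1) and use (E1). For every $\tau$ and $N$,*

$$\hat\nu^2_{\tau,T}(S-\delta)\le K\min_{c\in\mathcal C_N}\hat\nu^2_{\tau,T}(c*e)+o(1).$$

The minimizing filter is chosen in hindsight and may differ for each $\tau$. In particular, this one signal is asymptotically within a factor $K$ of the SVO criterion on $H$ for every choice of scale weights.

**Corollary 2.** *Assume (C1) and use (E2). For every $\tau$,*

$$\hat\nu^2_{\tau,T}(S-\delta)\le\frac{16K}{p-2f}\sum_{i\in H}\hat\nu_{\tau,T}^2(e_i)+o(1).$$

*Proof:* At least $\lceil p/2\rceil-f\ge(p-2f)/2$ working sensors lie weakly on each side of a median. Applying this to real and imaginary parts gives, at every frequency,

$$|\hat r^b-\hat d^b|^2\le\frac2{p-2f}\sum_{i\in H}|\hat\varepsilon^b_i|^2.$$

Write $\Sigma=(p-2f)^{-1}\sum_{i\in H}\hat\nu^2_{\tau,T}(e_i)$. Multiplying by $|h_\tau|^2$, integrating and using Lemma 1 gives $[\![r-d]\!]^2\le2\Sigma+o(1)$. The best single sensor of $H$ has empirical WV at most $\Sigma$. The claim follows from (4), since $\sqrt K+\sqrt2(1+\sqrt K)\le4\sqrt K$. ∎

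Corollary 2 shows no gain from averaging, and none is possible when all working sensors have the same error. The next condition excludes this situation.

**(C2)** The increments $(\dot e_{i,t})_{i\in H}$, $t\ge1$, are part of a centered, stationary, ergodic and square integrable process indexed by $\mathbb Z$. Its covariances $\gamma_{ik}(l)=\mathbb E[\dot e_{i,t}\dot e_{k,t-l}]$ vanish for all $l$ when $i\ne k$.

Under (C2), let $\nu_\tau^2(c*e)=\mathbb E(h_\tau*c*\dot e)_t^2$, computed for the stationary process. The quantities in (1) are

$$V_\tau^{\rm rt}(J)=\inf_{c\text{ causal on }J}\nu^2_\tau(c*e),\qquad V^{\rm off}_\tau(J)=\inf_{c\text{ on }J}\nu_\tau^2(c*e).$$

We need a blockwise ergodic theorem, proved in Appendix B.

**Lemma 2.** *Assume (C2). There is an event of probability one, determined by the working errors alone, on which (C1) holds and, for all $i,k\in H$ and $l\in\mathbb Z$,*

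$$\sum_{b\le m}\big|\langle\varepsilon_i^b,z^l*\varepsilon^b_k\rangle-b\,\gamma_{ik}(l)\big|=o(m^2).$$

We can now state the main result.

**Theorem 3.** *Let $p\ge2f+3$, assume (C2) and use (E3). Almost surely, for every signal $\delta$, every behavior of the faulty sensors and every integer $\tau\ge1$,*

$$\limsup_{T\to\infty}\ \hat\nu^2_{\tau,T}(S-\delta)\le25K\,V^*_\tau .$$

*The same bound holds for $\limsup_T\mathbb E\,\hat\nu^2_{\tau,T}(S-\delta)$.*

*Proof:* Work on the event of Lemma 2 and let $\theta_b=Q_b(H,d^b)$. Since $x_i^b-d^b=\varepsilon_i^b$, each inner product in $\theta_b$ is at most $\sum_{t\in\mathcal B_b}M_t^2$ in absolute value. Lemma 2 and dominated convergence in $l$ give

$$\sum_{b\le m}\theta_b=o(m^2).\tag{6}$$

For each $I\subset H$ of size $p-2f$, fix a fusion filter $c^I$ on $I$, not necessarily causal. Consider one block and drop its superscript. Let $(J,r)$ be the minimizer in (E3), put $u=r-d$, and choose $I\subset J\cap H$ of size $p-2f\ge3$. Write $A\approx A'$ if $|A-A'|\le C\theta_b$, where $C$ depends only on the lags and filters involved.

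The pair $(H,d)$ is admissible in (E3), so $Q_b(J,r)\le\theta_b$. For distinct $i,k\in I$ and each $l$, we therefore have both

$$\langle\varepsilon_i-u,\ z^l*(\varepsilon_k-u)\rangle\approx0\quad\text{and}\quad\langle\varepsilon_i,\ z^l*\varepsilon_k\rangle\approx0.$$

Subtracting,

$$\langle u,z^l*u\rangle\approx\langle u,z^l*\varepsilon_k\rangle+\langle\varepsilon_i,z^l*u\rangle.\tag{7}$$

Given $k,k'\in I$, choose $i\in I$ different from both. Comparing (7) for $k$ and $k'$ gives

$$\langle u,\ z^l*(\varepsilon_k-\varepsilon_{k'})\rangle\approx0.\tag{8}$$

A finite linear combination of the relations (7) gives

$$\|h_\tau*u\|^2\approx\langle h_\tau*u,h_\tau*\varepsilon_k\rangle+\langle h_\tau*u,h_\tau*\varepsilon_i\rangle .$$

Now $c^I*\varepsilon-\varepsilon_k=\sum_{j\in I}c_j^I*(\varepsilon_j-\varepsilon_k)$. By (8), both $\varepsilon_k$ and $\varepsilon_i$ can thus be replaced by $c^I*\varepsilon$:

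$$\|h_\tau*u\|^2\approx2\langle h_\tau*u,\ h_\tau*c^I*\varepsilon\rangle\le\tfrac12\|h_\tau*u\|^2+2\|h_\tau*c^I*\varepsilon\|^2 .$$

Consequently,

$$\|h_\tau*(r^b-d^b)\|^2\le4\max_I\|h_\tau*c^I*\varepsilon^b\|^2+C\theta_b.\tag{9}$$

Each of the finitely many squared norms on the right is a finite linear combination of the inner products in Lemma 2. It therefore equals $b\,\nu^2_\tau(c^I*e)$ up to errors whose absolute values sum to $o(m^2)$. Summing (9), using (6), and then optimizing the filters $c^I$, we obtain

$$\limsup_T\,[\![r-d]\!]^2\le4\max_IV^{\rm off}_\tau(I).$$

Lemmas 1 and 2 also give $\hat\nu_{\tau,T}(c*e)\to\nu_\tau(c*e)$ for every causal $c$ on $H$. Theorem 2 now yields

$$\limsup_T\hat\nu_{\tau,T}(S-\delta)\le\big\{\sqrt K+2(1+\sqrt K)\big\}\sqrt{V^*_\tau}\le5\sqrt{KV_\tau^*}.$$

For the expectation, note that the remainder in (5) has a deterministic bound, and that $\theta_b\le3p^2\sum_{t\in\mathcal B_b}M_t^2$. Together with (9) and the bounds in Appendix A, this gives

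$$\hat\nu^2_{\tau,T}(S-\delta)\le C\Big(1+\frac1T\sum_{t\le3T}M_t^2\Big)$$

with $C$ deterministic. These ergodic averages are uniformly integrable, so the reverse Fatou lemma applies. ∎

**Remark 1.** Let $\nu^2_{(1)}\le\dots\le\nu^2_{(p-f)}$ be the WVs of the working sensors at $\tau$. Inverse-variance weights show that

$$V^*_\tau\le\Big(\sum_{i>f}\nu_{(i)}^{-2}\Big)^{-1}.$$

Thus, under (C2) and up to a constant, Algorithm 1 matches at each $\tau$ a perfectly calibrated SVO that has lost its $f$ best working sensors. When these sensors share a WV $\nu_\tau^2$, the bound is $\nu_\tau^2/(p-2f)$, so the $1/p$ gain survives any fixed fraction of faults below one half.

## IV. Lower Bounds

Corollary 2 is sharp up to its constant. Take any sequence $u$, and let $f$ sensors read $0$, another $p-2f$ read $u$, and the last $f$ read $2u$. These data are explained both by $\delta=0$ and by $\delta=2u$. In either case $(p-2f)^{-1}\sum_{i\in H}\hat\nu_{\tau,T}^2(e_i)=\hat\nu_{\tau,T}^2(u)$. By the triangle inequality, any estimate has an error WV at least this large under one of the two explanations.

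Theorem 3 is sharp in a stronger sense, namely for each collection of spectra separately.

**Theorem 4.** *Fix $\tau$ and $p-f$ independent errors that start at zero and have centered stationary Gaussian increments with atomless spectral measures. Let $S$ be any real-time virtual signal, possibly designed for this $\tau$ and these spectra. There is an assignment of these error laws to $p-f$ sensors, and a behavior of the other $f$, for which*

$$\limsup_{T\to\infty}\ \mathbb E\,\hat\nu^2_{\tau,T}(S-\delta)\ge V^*_\tau.$$

*Proof:* Take $\delta=0$. We begin with a density statement. All zeros of $h_\tau$ lie on the unit circle. For $\rho<1$, the filter $1/h_\tau(\rho z)$ is causal and summable. As $\rho\uparrow1$, the ratio $h_\tau(z)/h_\tau(\rho z)$ tends boundedly to one on the circle, except at finitely many points. So if a stationary process $D$ has an atomless spectral measure, then $D$ and $h_\tau*D$ have the same closed linear span, both up to any time $t$ and over all times.

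*The real-time term.* Say $1\in H$, and let the faulty sensors copy sensor 1. Put $D_i=\dot e_i-\dot e_1$ for $i\in H$. Since $S$ is distortionless and real-time, $S_t-X_{1,t}$ is a function of the values of the $D_i$ up to time $t$. For $t\ge2\tau$, it follows that $\mathbb E(h_\tau*\dot S)_t^2$ is at least the conditional variance of $(h_\tau*\dot e_1)_t$ given these values.

By Gaussianity, this variance is at least the squared distance from $(h_\tau*\dot e_1)_t$ to the span of the whole past of the $D_i$. By the density statement, that squared distance is

$$\inf_{\phi_i}\ \mathbb E\Big\{h_\tau*\Big(\dot e_1+\sum_i\phi_i*D_i\Big)\Big\}_t^2=V_\tau^{\rm rt}(H),$$

where the $\phi_i$ range over polynomials.

*The offline term.* Fix $I\subset H$ of size $p-2f$, say with $1\in I$. Let $\mathcal L$ be the closed span of the $D_{i,t}$ for $i\in I$ and $t\in\mathbb Z$. Let $v_t$ be $\dot e_{1,t}$ minus its projection on $\mathcal L$. The density statement gives $\mathbb E(h_\tau*v)_t^2=V^{\rm off}_\tau(I)$.

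The Gaussian process $v$ is independent of $\mathcal L$, and $\dot e_{i,t}-v_t\in\mathcal L$ for $i\in I$. Changing the sign of $v$ therefore preserves the joint law. With $u_t=v_1+\dots+v_t$, this means that $(e_i-2u)_{i\in I}$ has the same law as $(e_i)_{i\in I}$.

Let the sensors in $H$ read $e_i$. Let the other $f$ read $2u+e'_k$, where $(e_k')$ is an independent copy of $(e_i)_{i\in H\setminus I}$. Call this array $X$. Subtracting $2u$ from every sensor gives a second array, in which $I\cup H^c$ is a working set with the prescribed error laws. The outputs for the two arrays are $S(X)$ and $S(X)-2u$, and

$$\hat\nu^2_{\tau,T}\big(S(X)\big)+\hat\nu^2_{\tau,T}\big(S(X)-2u\big)\ge2\hat\nu^2_{\tau,T}(u).$$

Taking expectations, one of the two arrays has a limit superior of at least $V_\tau^{\rm off}(I)$. ∎

**Remark 2.** The faults in the second part depend on future errors, which the model of Section II permits. Theorem 3 holds against such faults. We do not claim that Theorem 4 holds for a weaker fault model.

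## V. Case Studies

### A. Fixed coefficients have no universal factor

Consider two independent sensors, one with unit white noise and one with a random walk of innovation variance $\gamma^2$. Their WVs are

$$\frac1{2\tau}\qquad\text{and}\qquad\frac{\gamma^2(2\tau^2+1)}{12\tau}.$$

A fixed combination that uses the second sensor is worse than the first sensor by a factor that diverges with $\tau$. The combination that omits it is worse than the second sensor by the factor $2/\gamma^2$ at $\tau=1$. Hence no choice of SVO weights gives a guarantee like Corollary 1.

### B. The Allan variance cannot be replaced by band powers

Split the circle into a low-frequency half $E$ and its complement. Let two independent sensors have spectral densities $(1,\eta)$ on $E$ and $(\eta,1)$ off $E$. On each half, one sensor has mean power $\eta$.

Suppose that a causal filter $(c,1-c)$ has mean power at most $L\eta$ on both halves. Then the mean of $|c|^2$ is at most $L\eta$ on $E$ and at most $L$ off $E$. Jensen's inequality and the subharmonicity of $\log|c|$ give $|c(0)|^2\le L\sqrt\eta$. Likewise $|1-c(0)|^2\le L\sqrt\eta$. Therefore

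$$L\ge\frac1{4\sqrt\eta},$$

which is unbounded as $\eta\to0$. Even two criteria can thus be incompatible for causal linear filters. Inequality (3) is what prevents this for the infinite family of Allan variances.

### C. Theorem 3 fails for $p=2f+2$

Let $f+1$ sensors read $0$ and the other $f+1$ read a Gaussian white noise $u$. Either group can be regarded as error-free, with one noisy working sensor and $f$ faulty copies in the other group. Both explanations satisfy (C2) and have $V^*_\tau=0$. The corresponding signals differ by $u$, so any rule has a long-run error WV of at least $\nu^2_\tau(u)/4>0$ under one of them.

## VI. Conclusions

For uncorrelated sensors satisfying (C2) with $p\ge2f+3$, one real-time rule attains the benchmark (1) in the long run, up to a universal factor, at every averaging time and without calibration. For Gaussian errors and worst-case faults the benchmark cannot be improved. It separates the price of causality, $V^{\rm rt}_\tau(H)$, from the price of not knowing which sensors to trust, $\max_IV_\tau^{\rm off}(I)$. Under the weaker condition (C1), a delayed reference suffices to compete with the best causal finite filter at each averaging time, whatever the correlation between sensors.

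These results describe what is achievable and are not yet a practical design. The limits are taken for each fixed $\tau$ and are not uniform in $\tau$. The explicit corona estimate in [20] gives a value of $K$ of order $10^8$. Algorithm 1 has not been made computationally efficient or tested on data. Finding the best constant in Theorem 1, and the record length needed at a given averaging time, remain open problems.

## Appendix

### A. Proof of Lemma 1

Call a set of times *thin* if it has density zero. Splitting according to whether $M_t>B$, Condition (C1) gives $\sum_{t\le T}M_t^2=O(T)$. It also shows that the sum of $M_t^2$ over any $o(T)$ times in $[1,3T]$ is $o(T)$. The first fact implies that $\hat\nu_{\tau,T}(c*e)$ is bounded.

Let $\mathcal N$ consist of the times $t\in\mathcal B_b$, $b\ge1$, at which $2M_t>n_b$ or $\chi_t^b<1$. This set contains all block endpoints. It is thin, because $n_b\to\infty$ and each taper is below one at no more than $4\sqrt b$ times of its block. Any neighborhood of $\mathcal N$ of fixed width is also thin.

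The median lies between two working increments, so $|\dot\delta_t-\mu_t|\le M_t$. Clipping is 1-Lipschitz. Hence, for $i\in H$,

$$|\varepsilon_{i,t}|\le M_t\ \text{ for all }t,\qquad\varepsilon_{i,t}=\dot e_{i,t}\ \text{ for }t\notin\mathcal N.\tag{10}$$

*First claim.* Let $L$ bound the degree of the filter $k=h_\tau*c$. If $t>L$ and $[t-L,t]$ avoids $\mathcal N$, this interval lies in a single block, and

$$\sum_b(k*\varepsilon^b)_t^2=(k*\dot e)_t^2 .$$

At all other times, both sides are at most a constant times $\sum_{l=0}^LM_{t-l}^2$, and these times form a thin set. The at most $m+L$ times after $T$ that enter $[\![c*\varepsilon]\!]$ also contribute $o(T)$. Thus $[\![c*\varepsilon]\!]^2=\hat\nu^2_{\tau,T}(c*e)+o(1)$.

*Second claim.* Put $u^b=s^b-d^b$. Then

$$\dot S-\dot\delta=\sum_b\chi^bu^b+\xi,\qquad\xi_t=\chi_t^bd_t-(\dot\delta_t-\mu_t)\ \text{ for }t\in\mathcal B_b,$$

where products with $\chi^b$ are pointwise. We have $|\xi_t|\le M_t$, and $\xi_t=0$ outside $\mathcal N$. So $\xi$ contributes $o(1)$ to $\hat\nu_{\tau,T}(S-\delta)$.

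The blocks with $b<4\tau^2$ contribute $O(T^{-1/2})$, with a deterministic constant because of clipping. For the other blocks, $h_\tau*(\chi^bu^b)$ is supported in $\mathcal B_b$, so these sequences are orthogonal. Since $\chi^b$ takes values in $[0,1]$ and is $b^{-1/2}$-Lipschitz,

$$\|h_\tau*(\chi^bu^b)\|\le\|h_\tau*u^b\|+\tau^2b^{-1/2}\|u^b\|\le\|h_\tau*u^b\|+2\sqrt K\,\tau^2n_b^3 .$$

Finally, $T^{-1}\sum_{b\le m}n_b^6\to0$, and Minkowski's inequality gives the claim. ∎

### B. Proof of Lemma 2

Condition (C1) follows from Birkhoff's theorem applied to $M_t^2\mathbb 1\{M_t>B\}$ for integer $B$. Fix $i,k,l$. By (10), the inner product $\langle\varepsilon_i^b,z^l*\varepsilon_k^b\rangle$ and the sum $\sum_{t\in\mathcal B_b}\dot e_{i,t}\dot e_{k,t-l}$ differ only through times within $|l|$ of $\mathcal N$. Each such time contributes at most $M_t^2+M_{t-l}^2$, so the total difference over $b\le m$ is $o(m^2)$.

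It remains to treat $\xi_t=\dot e_{i,t}\dot e_{k,t-l}-\gamma_{ik}(l)$, which is stationary, ergodic, integrable and centered. Put $\bar\xi_t=L^{-1}\sum_{j=0}^{L-1}\xi_{t+j}$. The sums of $\xi$ and $\bar\xi$ over a block differ by at most the sum of $|\xi_t|$ over the times within $L$ of its endpoints. These times form a thin set and $|\xi_t|\le M_t^2+M_{t-l}^2+|\gamma_{ik}(l)|$, so their total contribution is $o(m^2)$. Birkhoff's theorem then gives, almost surely,

$$\limsup_{m\to\infty}\frac{2}{m^2}\sum_{b\le m}\Big|\sum_{t\in\mathcal B_b}\xi_t\Big|\le\mathbb E|\bar\xi_0| .$$

The right side tends to zero as $L\to\infty$, by the $L^1$ ergodic theorem. Only countably many null sets have been excluded, and each depends on the working errors alone. ∎
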